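# The Rank of Mixed Observability Systems with Imperfect Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed observability predictive state representations rest on a rank bound. If the state is a pair $(x,y)$ and $x$ is observed perfectly, the histories that end in the same value of $x$ give a system-dynamics matrix of rank at most $|\mathcal Y|$. This bound fails under arbitrarily small noise on $x$, and it ignores what is observed about $y$. In this paper we determine, for every sensor, the rank that is needed when histories are grouped by their last $L$ steps and a vanishing error is allowed. It is the largest number of disjointly supported beliefs that the sensor cannot tell apart. At this rank the error decays exponentially in $L$, for all dynamics and policies. At any smaller rank, some dynamics keep it bounded below. For mixed observability systems, the rank $|\mathcal Y|$ falls to $\lceil|\mathcal Y|/|\mathcal O^y|\rceil$ for almost every sensor of $y$, even when $x$ is observed with noise. At rank $|\mathcal Y|$ we also find the worst-case decay exponent up to an absolute constant.

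## Introduction

An agent that predicts its environment must carry a summary of the past. In a predictive state representation (PSR), this summary is a vector whose dimension is the rank of the system-dynamics matrix (Littman, Sutton, and Singh 2002; Singh, James, and Rudary 2004). The dimension can be reduced by remembering recent observations and using a separate subspace for each memory (James, Wolfe, and Singh 2005).

Ong, Grinberg, and Pineau (2013) quantified this reduction for mixed observability Markov decision processes (MOMDPs) (Ong et al. 2010). Here the state is $(x,y)\in\mathcal X\times\mathcal Y$, and the observation $[o^x,o^y]$ has $o^x=x$. Their main theorem lowers the rank from $|\mathcal X||\mathcal Y|$ to $|\mathcal Y|$ for each value of the last $o^x$. Their MO-PSR model is built on this bound.

Real sensors are not perfect, and with any amount of noise the exact rank can return to $|\mathcal X||\mathcal Y|$, however many observations are remembered. We therefore ask for the *approximate* rank. Earlier work shows that rank one suffices when the sensor separates all beliefs (Golowich, Moitra, and Rohatgi 2022). Under a weaker decodability condition, beliefs can be approximated in a dimension that grows with the required accuracy (Dobson, Jog, and Shiu 2026).

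Our main contribution is an exact answer for every sensor (Theorem 1). The answer is a convex-geometric quantity, which we call the *Tverberg number* of the sensor. It does not grow with the accuracy or the horizon. For mixed observability sensors it is at most $|\mathcal Y|$, and generically it equals $\lceil|\mathcal Y|/|\mathcal O^y|\rceil$ (Corollary 1). If the sensor of $x$ is $\gamma$-observable, the worst-case error at rank $|\mathcal Y|$ decays as $(1-\gamma^2)^{\Theta(L/|\mathcal Y|)}$ (Theorem 2). No assumption is made on the transitions.

## Technical Background

We consider partially observable Markov decision processes (POMDPs) with $n$ states, finite action and observation sets $\mathcal A$ and $\mathcal O$, and initial belief $b_0$. Action $a$ has a transition matrix $T^a$ and a *sensor* $Z^a$, where $Z^a(o|s)$ is the probability of observing $o$ on arrival in $s$. Both matrices are column stochastic. We drop the superscript when discussing a single sensor.

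Let $\Lambda^a_o$ be the diagonal matrix with entries $Z^a(o|s)$, and let $M_{ao}=\Lambda^a_oT^a$. For a sequence $w=a_1o_1\cdots a_Lo_L$, write
$$M_w=M_{a_Lo_L}\cdots M_{a_1o_1},\qquad p(w)=\mathbf 1^\top M_wb_0 .$$
The system-dynamics matrix $\mathcal D$ has a row for each history $h$ with $p(h)>0$ and a column for each test $\tau$. Its entries are $\mathcal D(h,\tau)=p(h\tau)/p(h)$.

Policies may be randomized and history dependent. We write $\pi(w)$ for the product of the probabilities that policy $\pi$ gives to the actions in $w$. For every vector $v$,
$$\sum_{|w|=L}\pi(w)\|M_wv\|_1\le\|v\|_1,\tag{1}$$
with equality if $v\ge0$.

We use $|u|$ for the Euclidean norm and $H^2(p,q)=\sum_o(\sqrt{p(o)}-\sqrt{q(o)})^2$ for the squared Hellinger distance. Recall that $H^2(p,q)\le\chi^2(p\|q)=\sum_op(o)^2/q(o)-1$.

## Modelling systems with imperfect sensors

### Windows and approximate rank

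For a *window* $w$ of length $L$, let $\mathcal D_w$ consist of the rows of $\mathcal D$ whose histories end in $w$. Consider matrices $\hat{\mathcal D}$ in which every such block $\hat{\mathcal D}_w$ has rank at most $r$. The best error they can achieve is
$$\varepsilon_r(L)=\inf_{\hat{\mathcal D}}\ \sup_{\pi,\;t\ge L,\;\ell\ge0}\ \sum_{|h|=t}\sum_{|\tau|=\ell}\pi(h\tau)\,p(h)\,\big|\mathcal D(h,\tau)-\hat{\mathcal D}(h,\tau)\big| .$$
This is the expected $\ell_1$ error in predicting an arbitrarily long future. One matrix $\hat{\mathcal D}$ must serve all policies and all times. The theorem of Ong, Grinberg, and Pineau gives $\varepsilon_{|\mathcal Y|}(1)=0$ for MOMDPs.

### The Tverberg number of a sensor

Call beliefs *disjoint* if their supports are pairwise disjoint. The *Tverberg number* $\kappa(Z)$ is the largest $d$ for which there are disjoint beliefs $b_1,\dots,b_d$ with $Zb_1=\cdots=Zb_d$. For $2\le d\le n$, define the *margin*
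$$\eta_d(Z)=\min\sum_{j=1}^dH^2(Zb_j,q),$$
where the minimum is over disjoint beliefs $b_1,\dots,b_d$ and distributions $q$ on $\mathcal O$. By compactness, $\eta_d(Z)>0$ exactly when $d>\kappa(Z)$.

A *mixed observability sensor* on $\mathcal X\times\mathcal Y$ has the form
$$Z(o^x,o^y|x,y)=\Omega(o^x|x)\,Z_x(o^y|y).\tag{2}$$
MOMDPs are the case $\Omega=I$. Following Even-Dar, Kakade, and Mansour (2007) and Golowich, Moitra, and Rohatgi (2022), we call $\Omega$ *$\gamma$-observable* if $\|\Omega b-\Omega b'\|_1\ge\gamma\|b-b'\|_1$ for all distributions $b,b'$ on $\mathcal X$.

## Complexity Analysis

We first bound the approximate rank for general sensors, and show that the bound is optimal. We then specialize to mixed observability and describe the resulting model.

### Rank of system-dynamics matrices

Fix $2\le d\le n$. For an $n\times d$ matrix $U$ with rows $u_s$, let $W(U)=\sum_s|u_s|$. Given a continuous function $F$ with $cW\le F\le W$ for some $c>0$, define
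$$\Phi(U)=\inf_{\det A=1}F(UA).$$
Call $U$ *balanced* if it has rank $d$ and $F(U)=\Phi(U)$. The first lemma turns contraction of $\Phi$ into a rank bound.

**Lemma 1.** *Suppose that $F(TU)\le F(U)$ for all $U$ and all stochastic $T$. Suppose also that $\sum_o\Phi(\Lambda^a_oU)\le\theta\,\Phi(U)$ for all actions $a$ and all balanced $U$. Then there are matrices $\tilde M_w$ of rank at most $d-1$ such that*
$$\varepsilon_{d-1}(L)\ \le\ \delta_L:=\sup_\pi\sum_{|w|=L}\pi(w)\|M_w-\tilde M_w\|_{1\to1}\ \le\ \frac{2n^{3/2}}{c}\,\theta^L .$$

**Proof:** If $U$ has rank below $d$, then $\Phi(U)=0$: choose $A$ to stretch a kernel direction and shrink the others. If $U$ has rank $d$, the infimum is attained, because $F(UA)\ge c\|UA\|_F$. Since $\Phi(UA)=\Phi(U)$ when $\det A=1$, the second hypothesis therefore extends to all $U$.

The first hypothesis gives $\Phi(T^aU)\le\Phi(U)$. Hence $\sum_o\Phi(M_{ao}U)\le\theta\Phi(U)$, and by induction
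$$\sum_{|w|=L}\pi(w)\Phi(M_wU)\le\theta^LW(U).\tag{3}$$

Let $U$ have independent standard Gaussian entries, so that $\mathbb EW(U)\le n\sqrt d$. For any $n\times d$ matrix $V$, the arithmetic-geometric mean inequality gives $\Phi(V)\ge c\sqrt d\det(V^\top V)^{1/(2d)}$. Let $\sigma_d(M_w)$ be the $d$-th singular value of $M_w$, and let the rows of $P$ be its top $d$ right singular vectors. Then $M_w^\top M_w\succeq\sigma_d(M_w)^2P^\top P$, so
$$\Phi(M_wU)\ge c\sqrt d\,\sigma_d(M_w)\,|\det PU|^{1/d}.$$

The matrix $PU$ is standard Gaussian. By Gram–Schmidt, $|\det PU|$ is a product of $d$ chi variables. Each has expected logarithm at least that of a chi variable with one degree of freedom, which is $-0.635\ldots>-\ln2$. Jensen's inequality gives $\mathbb E|\det PU|^{1/d}\ge1/2$. Taking expectations in (3),
$$\sum_w\pi(w)\sigma_d(M_w)\le2n\theta^L/c .$$
The truncated singular value decomposition $\tilde M_w$ has $\|M_w-\tilde M_w\|_{1\to1}\le\sqrt n\,\sigma_d(M_w)$. This bounds $\delta_L$.

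Finally, set $\hat{\mathcal D}(h'w,\tau)=\mathbf 1^\top M_\tau\tilde M_wM_{h'}b_0/p(h'w)$. Each block has rank at most $d-1$. Sum the error first over $\tau$ using (1), then over $w$ using the policy that continues from $h'$. The result is at most $\sum_{h'}\pi(h')p(h')\delta_L=\delta_L$. ∎

To bring in the margin, we need to extract disjoint beliefs from $U$. Put $m=4d^2$. For $z\in\mathbb R^m$, define the *gaps*
$$\beta_j(z)=\max\Big\{0,\ |z_j|-\max_{i\ne j}|z_i|\Big\},\qquad j=1,\dots,m .$$
At most one gap is nonzero. Let $J(z)$ be the index of the largest $|z_j|$. Let $N_1(z)=\|z\|_\infty$, and let $N_2(z)$ be the sum of the two largest $|z_j|$.

For a standard Gaussian $g\in\mathbb R^m$, put $\alpha=\mathbb E\|g\|_\infty$. The usual bounds $1\le\alpha\le\sqrt{2\ln(2m)}$ give $\alpha^3\le10d$ for $d\ge2$.

**Lemma 2.**

*(a) $\|\beta(z)-\beta(z')\|_1\le2\|z-z'\|_\infty$.*

*(b) $\sum_j\beta_j=2N_1-N_2$, and $N_2+\sum_{j\in I}\beta_j$ is a norm for every index set $I$.*

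*(c) $\mathbb E\|\beta(g)\|_1\le1.26$, and $\Pr(\|\beta(g)\|_1\le\delta)\le\alpha\delta+\delta^2/2$ for $\delta\ge0$.*

*(d) If the pairs $(g_j,g'_j)$ are independent and jointly Gaussian, with standard marginals and correlation $\rho$, then $\Pr(J(g)=J(g'))\le1/m+\rho^2$.*

**Proof:** (a) Each gap is 2-Lipschitz for $\|\cdot\|_\infty$. If the nonzero gaps of $z$ and $z'$ have different indices $j$ and $k$, their sum is at most $(|z_j|-|z_k|)+(|z'_k|-|z'_j|)\le2\|z-z'\|_\infty$.

(b) The identity is immediate. For nonempty $I$, the second function equals $\max\{N_2(z),\,2\max_{j\in I}|z_j|\}$.

(c) The Gaussian density satisfies $\varphi(x+\delta)=\varphi(x)e^{-\delta x-\delta^2/2}$. Shifting the largest coordinate by $\delta$ gives
$$\Pr(\|\beta(g)\|_1>\delta)=\mathbb E\,e^{-\delta\|g\|_\infty-\delta^2/2}.$$
This is at least $1-\alpha\delta-\delta^2/2$. It is also at most $e^{-\delta^2/2}$, whose integral over $\delta>0$ is below $1.26$.

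(d) The indicator $f_j$ of $\{J=j\}$ is an even function with mean $1/m$. Its Hermite expansion has only even degrees, and degree $k$ is multiplied by $\rho^k$ in $\mathbb Ef_j(g)f_j(g')$. So this expectation is at most $1/m^2+\rho^2/m$. Sum over $j$. ∎

Let $G$ be an $m\times d$ standard Gaussian matrix. Define
$$B(U)=\sum_s\beta(Gu_s)\in\mathbb R^m_+,\qquad Q(B)=\frac{\sum_jB_j^2}{\sum_jB_j},$$
with $Q(0)=0$. Our potential is
$$F(U)=W(U)-\lambda\,\mathbb E\,Q(B(U)),\qquad\lambda=\frac1{8\alpha d}.\tag{4}$$
The partial derivatives of $Q$ lie in $[-1,2]$, so
$$|Q(B)-Q(B')|\le2\|B-B'\|_1.\tag{5}$$
Thus $F$ is continuous, and it is positively homogeneous. Since $0\le Q(B)\le\|B\|_1$, Lemma 2(c) gives $W/2\le F\le W$.

The next two lemmas show that the term $W$ keeps transitions from increasing $F$, and that the term $Q$ makes observations decrease it.

**Lemma 3.** *The potential (4) satisfies $F(TU)\le F(U)$ for every stochastic $T$.*

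**Proof:** Let $U'=TU$ and fix $G$. For a function $f$ on $\mathbb R^m$, write $\Delta f=\sum_sf(Gu_s)-\sum_sf(Gu'_s)$. If $f$ is a norm, then $\Delta f\ge0$ by the triangle inequality. For the same reason $W(U)\ge W(U')$.

Let $I=\{j:\Delta\beta_j<0\}$. Lemma 2(b) gives $\sum_{j\in I}|\Delta\beta_j|\le\Delta N_2$. Therefore
$$\|B(U)-B(U')\|_1=\sum_j\Delta\beta_j+2\sum_{j\in I}|\Delta\beta_j|\le2\Delta N_1+\Delta N_2 .$$
The vector $Gu$ is distributed as $|u|g$, and $N_2\le2N_1$. So the right side has expectation at most $4\alpha(W(U)-W(U'))$. By (5),
$$F(U)-F(U')\ge(1-8\alpha\lambda)(W(U)-W(U'))\ge0.\qquad∎$$

**Lemma 4.** *For every sensor $Z$ and every $U$ that is balanced for the potential (4),*
$$\sum_oF(\Lambda_oU)\le\Big(1-\frac{\eta_d(Z)}{(6d)^9}\Big)F(U).$$

**Proof:** Scale so that $W(U)=1$, and ignore zero rows. Put $\omega_s=|u_s|$, $v_s=u_s/\omega_s$ and $C=\sum_s\omega_sv_sv_s^\top$. Then $\operatorname{tr}C=1$.

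*Step 1: the rows are nearly isotropic.* Let $K=C-I/d$ and $A=e^{-tK}$, so that $\det A=1$. As $t\downarrow0$,
$$W(UA)=1-t\|K\|_F^2+o(t),\qquad\sum_s|Au_s-u_s|\le t\|K\|_F+o(t).$$
By (5) and Lemma 2(a), $\mathbb EQ(B)$ changes by at most $4\alpha t\|K\|_F+o(t)$. Since $F(UA)\ge F(U)$, we get $\|K\|_F\le4\alpha\lambda=1/(2d)$. Hence
$$\sum_{s,s'}\omega_s\omega_{s'}\langle v_s,v_{s'}\rangle^2=\operatorname{tr}C^2=\frac1d+\|K\|_F^2\le\frac1d+\frac1{4d^2}.\tag{6}$$

*Step 2: $B=B(U)$ is not concentrated on $d-1$ coordinates.* Let $I$ index the $d-1$ largest entries of $B$, and let $R=\sum_{j\notin I}B_j$. Put $\mu_j=\sum_{s:J(Gv_s)=j}\omega_s$. Lemma 2(d) and (6) give $\mathbb E\sum_j\mu_j^2\le1/d+1/(2d^2)$. By Cauchy–Schwarz,
$$\mathbb E\sum_{j\in I}\mu_j\le\sqrt{(d-1)\Big(\frac1d+\frac1{2d^2}\Big)}\le1-\frac1{4d}.$$

Take $\delta=1/(10\alpha d)$. State $s$ contributes at least $\delta\omega_s$ to $R$, unless $J(Gv_s)\in I$ or $\|\beta(Gv_s)\|_1\le\delta$. By Lemma 2(c), the second event has probability at most $1/(8d)$. Thus
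$$\mathbb ER\ge\delta\Big(\frac1{4d}-\frac1{8d}\Big)=\frac1{80\alpha d^2}.\tag{7}$$

*Step 3: an observation increases $Q$.* Fix $G$ and put $S=\sum_jB_j$, which is positive almost surely. For the indices with $B_j>0$, the beliefs $b_j(s)=\beta_j(Gu_s)/B_j$ are disjoint. Let $p_j=Zb_j$ and $q=\sum_jB_jp_j/S$. Homogeneity gives $B_j(\Lambda_oU)=B_jp_j(o)$. Therefore
$$\sum_oQ(B(\Lambda_oU))-Q(B)=\frac1S\sum_jB_j^2\,\chi^2(p_j\|q)\ge\frac1S\sum_jB_j^2\,H^2(p_j,q).$$

Order the entries so that $B_1\ge B_2\ge\cdots$, and split them into consecutive groups of $d$. By the definition of $\eta=\eta_d(Z)$, group $k$ contributes at least $\eta B_{kd}^2$ to the last sum. Moreover,
$$\sum_kB_{kd}^2\ge\frac1d\sum_{j\ge d}B_j^2\ge\frac{R^2}{dm}.$$

We have $\sum_oW(\Lambda_oU)=W(U)$. Also $\mathbb E[R^2/S]\ge(\mathbb ER)^2/\mathbb ES$ and $\mathbb ES\le1.26$. With (7), these give
$$F(U)-\sum_oF(\Lambda_oU)\ge\frac{\lambda\eta}{dm}\cdot\frac1{1.26\,(80\alpha d^2)^2}=\frac{\eta}{258048\,\alpha^3d^8}\ge\frac\eta{(6d)^9}.$$
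Since $F(U)\le1$, the claim follows. ∎

For the converse, we build dynamics that hide a counter among disjoint beliefs.

**Lemma 5.** *Let $Z$ have two distinct columns. Let $b_1,\dots,b_d$ be disjoint beliefs, and let $p_j=Zb_j$. Let $q$ be a distribution whose support lies in that of every $p_j$, and put $c_j=1+\chi^2(q\|p_j)$. Then some system with sensor $Z$ satisfies, for all $L\ge1$,*
$$\varepsilon_{d-1}(L)\ge d^{-3}\,(c_1\cdots c_d)^{-\lceil(L+1)/d\rceil}.$$

**Proof:** Let states $s^+$ and $s^-$ have distinct columns in $Z$, and read indices modulo $d$. The actions are as follows.

- $\mathrm{set}_j$ draws the state from $b_j$.
- $\mathrm{next}$ draws it from $b_{j+1}$ if it lies in the support of $b_j$, and otherwise leaves it fixed.
- $\mathrm{ask}_k$ moves it to $s^+$ if it lies in the support of $b_k$, and otherwise to $s^-$.
- $\mathrm{wait}$ leaves it fixed.

Fix $o_0,\dots,o_L$ in the support of $q$. The $d$ histories
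$$h_j=\mathrm{set}_j\,o_0\;\mathrm{next}\,o_1\cdots\mathrm{next}\,o_L$$
end in the same window, and $p(h_j)=\prod_tp_{j+t}(o_t)$. After $h_j$, the state lies in the support of $b_{j+L}$.

Choose an event $E$ about $N$ observations such that $e^+-e^-\to1$ as $N\to\infty$, where $e^\pm$ is its probability when the state stays at $s^\pm$. For each $k$, add the columns of $\mathcal D$ for the tests with actions $\mathrm{ask}_k\mathrm{wait}^{N-1}$ and observations in $E$. On the rows $h_j$ this gives the $d\times d$ matrix
$$P(j,k)=e^-+(e^+-e^-)\,\mathbf 1\{k=j+L\},$$
whose singular values are all at least $e^+-e^-$. If the blocks of $\hat{\mathcal D}$ have rank below $d$, the same column sums give a singular matrix $\hat P$. Hence $\sum_{j,k}|P(j,k)-\hat P(j,k)|\ge e^+-e^-$.

Add the errors of the $d^2$ open-loop policies indexed by $(j,k)$, and let $N\to\infty$. This yields
$$d^2\varepsilon_{d-1}(L)\ge\sum_{o_0,\dots,o_L}\min_jp(h_j).$$
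Now draw the $o_t$ independently from $q$, and put $X_j=\prod_tq(o_t)/p_{j+t}(o_t)$. By Jensen's inequality, the last sum is
$$\mathbb E\frac1{\max_jX_j}\ge\frac1{\sum_j\mathbb EX_j}=\frac1{\sum_j\prod_{t=0}^Lc_{j+t}}.$$
Each $c_j\ge1$ occurs at most $\lceil(L+1)/d\rceil$ times in each product. ∎

Lemma 5 also shows why approximation is needed. Suppose $Z$ has positive entries and two distinct columns. Taking all $n$ point masses gives a system with $\varepsilon_{n-1}(L)>0$ for every $L$, so no window lowers its largest exact rank.

**Theorem 1.** *Let $1\le r<n$ and $d=r+1$.*

*(a) For every POMDP and every $L\ge1$, with $\eta=\min_a\eta_d(Z^a)$,*
$$\varepsilon_r(L)\le4n^{3/2}\exp\!\Big(-\frac{\eta L}{(6d)^9}\Big).$$

*(b) Let $Z$ have two distinct columns and margin $\eta=\eta_d(Z)\le1/32$. Then some POMDP with sensor $Z$ satisfies, for every $L\ge1$,*
$$\varepsilon_r(L)\ge d^{-3}\exp\big(-32\eta(L+d)\big).$$

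*In particular, for a sensor $Z$ with two distinct columns, $\varepsilon_r(L)\to0$ for all systems with this sensor if and only if $r\ge\kappa(Z)$. The convergence is then exponential and uniform over the dynamics.*

**Proof:** Part (a) follows from Lemmas 1, 3 and 4, with $c=1/2$.

For (b), take $b_1,\dots,b_d$ and $q_0$ attaining the margin. Let $p_j=Zb_j$, and let $f=\min_jp_j$ pointwise. At every observation,
$$(\sqrt{p_j}-\sqrt f)^2\le2\sum_k(\sqrt{p_k}-\sqrt{q_0})^2 .$$
Since $f\le p_j$, it follows that
$$\mathbb E_{p_j}(1-f/p_j)^2\le4\sum_o\big(\sqrt{p_j(o)}-\sqrt{f(o)}\big)^2\le8\eta .$$
Cauchy–Schwarz then gives $\|f\|_1\ge1-\sqrt{8\eta}\ge1/2$. For $q=f/\|f\|_1$,
$$\chi^2(q\|p_j)=\operatorname{Var}_{p_j}(f/p_j)/\|f\|_1^2\le32\eta .$$
Apply Lemma 5, using $d\lceil(L+1)/d\rceil\le L+d$.

The last statement follows because $\eta_{r+1}(Z)=0$ exactly when $r<\kappa(Z)$. ∎

A sensor with identical columns is a trivial case, since $\mathcal D$ then has rank one.

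### Mixed observability sensors

We now compute the threshold for sensors of the form (2). We use the theorem of Tverberg (1966): any $(d-1)k+1$ points in $\mathbb R^{k-1}$ can be split into $d$ parts whose convex hulls have a common point.

**Corollary 1.** *Suppose the columns of $\Omega$ are linearly independent. Then $\kappa(Z)=\max_x\kappa(Z_x)$, and*
$$\big\lceil|\mathcal Y|/|\mathcal O^y|\big\rceil\le\kappa(Z)\le|\mathcal Y| .$$
*The upper value is attained only if some $Z_x$ has identical columns. The lower value is attained for Lebesgue-almost every choice of the $Z_x$.*

**Proof:** By linear independence, $Zb=Zb'$ holds exactly when $Z_xb(x,\cdot)=Z_xb'(x,\cdot)$ for every $x$. In that case $b$ and $b'$ have the same $x$-marginal. Given indistinguishable disjoint beliefs, we may therefore condition all of them on one $x$ of positive mass. They remain disjoint and indistinguishable, so $\kappa(Z)\le\max_x\kappa(Z_x)$. Beliefs supported on a single $x$ give the reverse inequality.

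Write $N=|\mathcal Y|$ and $k=|\mathcal O^y|$. There are at most $N$ disjoint beliefs on $\mathcal Y$, and if there are $N$, they are the point masses. This proves the claims about the upper value. Tverberg's theorem, applied to the columns of $Z_x$, gives $\kappa(Z_x)\ge\lceil N/k\rceil$.

Now let $d>\lceil N/k\rceil$, so that $(d-1)k\ge N$. Fix $d$ disjoint supports, and mark one state in each. Suppose $Z_x$ maps beliefs with exactly these supports to a common $q$. Then $Z_x$ is a smooth function of $q$, the beliefs, and the $N-d$ unmarked columns. These have at most
$$(k-1)+(N-d)+(N-d)(k-1)<N(k-1)$$
free parameters, whereas the space of sensors has dimension $N(k-1)$. So such sensors form a null set. There are finitely many choices of supports. ∎

For example, with $|\mathcal Y|=64$ and $|\mathcal O^y|=8$, almost every sensor allows approximate rank 8 in place of 64. This holds whether or not $x$ is observed perfectly.

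### Window length

Theorem 1 determines the decay exponent up to a polynomial in the rank. At rank $|\mathcal Y|$ we can determine its worst case up to an absolute constant.

**Theorem 2.** *Let $|\mathcal X|\ge2$, $n=|\mathcal X||\mathcal Y|$ and $d=|\mathcal Y|+1$. Suppose every sensor $Z^a$ has the form (2) with a $\gamma$-observable $\Omega$, where $0<\gamma\le1$. Then for all $L\ge1$,*
$$\varepsilon_{|\mathcal Y|}(L)\le2n^{3/2}(1-\gamma^2)^{L/(48d)}.$$
*For every $|\mathcal Y|$ and $\gamma<1$, some such system with $|\mathcal X|=2$ satisfies*
$$\varepsilon_{|\mathcal Y|}(L)\ge d^{-3}(1-\gamma^2)^{2+2L/d}.$$

**Proof:** We apply Lemma 1 with $F=W$. Its first hypothesis is the triangle inequality. Let $U$ be balanced, with $W(U)=d$. Ignoring zero rows, put
$$C_x=\sum_y\frac{u_{xy}u_{xy}^\top}{|u_{xy}|},\qquad t_x=\frac{\operatorname{tr}C_x}d .$$
Each $C_x$ is singular, being a sum of at most $d-1$ rank-one terms. The derivative of $W(Ue^{tK})$ at $t=0$ vanishes for every symmetric traceless $K$, which gives $\sum_xC_x=I$.

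For each value $i$ of $o^x$, let $C^i=\sum_x\Omega(i|x)C_x$ and $t^i=\operatorname{tr}C^i/d$. We omit the values with $t^i=0$. If $\det A=1$, Cauchy–Schwarz gives
$$\sum_{o^y}\Phi(\Lambda_{[i,o^y]}U)\le\sum_{x,y}\Omega(i|x)\,|A^\top u_{xy}|\le\sqrt{d\,t^i\operatorname{tr}(A^\top C^iA)} .$$
The infimum of the trace over $A$ is $d\det(C^i)^{1/d}$. Since $\sum_it^i=1$, we obtain
$$\sum_o\Phi(\Lambda_oU)\le\sqrt\rho\;\Phi(U),\qquad\rho=\sum_i\det(C^i)^{1/d}.$$
It remains to prove $\rho^d\le(1-\gamma^2)^{1/24}$.

We need two consequences of observability. For Euclidean vectors $z_x$,
$$\sum_i\Big|\sum_x\Omega(i|x)z_x\Big|\ \ge\ \begin{cases}\gamma\sum_x|z_x|&\text{if }\sum_xz_x=0,\\(2\gamma-1)\sum_x|z_x|&\text{always.}\end{cases}\tag{8}$$
Projecting on a Gaussian direction and averaging reduces both claims to scalars. The first is then the definition. For the second, write $z=\xi b-\xi'b'$ with disjoint beliefs $b,b'$ and $\xi,\xi'\ge0$. Observability gives $\sum_i\min(\Omega b,\Omega b')(i)\le1-\gamma$, so $\|\Omega z\|_1\ge(\xi+\xi')(1-2(1-\gamma))$.

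Put $\zeta=\sum_x\|C_x-t_xI\|_F$. Each $C_x$ has a zero eigenvalue, so $\zeta\ge\sum_xt_x=1$.

*First bound.* Let $f_i=\|C^i/t^i-I\|_F$, which is at most $d$. By (8), $\sum_it^if_i\ge\gamma\zeta$. Let $\psi(f)=f-\ln(1+f)$. The function $\psi(f)/f^2$ decreases on $(-1,\infty)$. The eigenvalues of $C^i/t^i-I$ sum to zero and are at most $f_i$, so $\det(C^i/t^i)\le e^{-\psi(f_i)}$.

Using $e^{-x}\le1-x/2$ on $[0,1]$ and Jensen's inequality, we get $\rho\le1-\psi(\gamma\zeta)/(2d)$. For $f\ge0$ we have $\psi(f)\ge0.3\min(f,f^2)$. Hence
$$\Gamma:=-d\ln\rho\ge0.15\,\gamma^2\zeta.\tag{9}$$

*Second bound.* Define vectors $v_i(x)=\Omega(i|x)\|C_x\|_{\rm op}$. Test $C^i$ on a kernel vector of $C_x$, where $x$ maximizes $v_i(x)$. This gives
$$\lambda_{\min}(C^i)\le\|v_i\|_1-\|v_i\|_\infty\le2(\|v_i\|_1-|v_i|).$$
Apply (8) with $z_x=\|C_x\|_{\rm op}e_x$, where $e_x$ is a standard basis vector. Since $\sum_x\|C_x\|_{\rm op}\le1+\zeta\le2\zeta$, we find $\sum_i\lambda_{\min}(C^i)\le8(1-\gamma)\zeta$.

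The arithmetic-geometric mean inequality gives $\det C^i\le e\,\lambda_{\min}(C^i)(t^i)^{d-1}$. By Hölder's inequality,
$$\rho^d\le e\sum_i\lambda_{\min}(C^i)\le22\,\zeta\,(1-\gamma^2).\tag{10}$$

*Combining the bounds.* If $\gamma=1$, then $\rho=0$ by (10). Otherwise let $\ell=-\ln(1-\gamma^2)$. If $\gamma^2\le0.9$, then $\ell\le2.6\gamma^2\le24\Gamma$ by (9). If $\gamma^2>0.9$, then (10) and (9) give $\ell\le\Gamma+3.1\zeta\le24\Gamma$. This proves the upper bound.

For the lower bound, let $\mathcal X=\mathcal O^x=\{+1,-1\}$ and $\Omega(i|x)=(1+\gamma ix)/2$, and let $o^y$ be constant. This $\Omega$ is $\gamma$-observable. Take the point masses at $(+1,1)$ and $(-1,1)$, together with the uniform beliefs on $\mathcal X\times\{y\}$ for $y=2,\dots,|\mathcal Y|$. These are $d$ disjoint beliefs. For uniform $q$ we have $c_1=c_2=1/(1-\gamma^2)$, and all other $c_j$ equal 1. Lemma 5 applies. ∎

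At $\gamma=1$, Theorem 2 returns $\varepsilon_{|\mathcal Y|}(1)=0$. For $\gamma\le1/2$ and small $\epsilon$, it shows that the worst-case window length for error $\epsilon$ is of order $|\mathcal Y|\gamma^{-2}\log(1/\epsilon)$.

### Size of model representation

Both upper bounds were proved for $\delta_L$, so they yield a recursive model as well as an approximation of $\mathcal D$. Factor $\tilde M_w=P_wR_w$, with $P_w$ of size $n\times r$ and $R_w$ of size $r\times n$. Cut a history into segments $h=w_1\cdots w_j\tau$, with $|w_i|=L$ and $|\tau|<L$, and predict
$$\hat p(h)=\mathbf 1^\top M_\tau\tilde M_{w_j}\cdots\tilde M_{w_1}b_0 .$$
This model remembers the last complete segment and the current partial one. Its state is an $r$-vector, updated by the $r\times r$ matrices $B^w_{w'}=R_{w'}P_w$. These play the role of the MO-PSR operators $B^i_{a\mathbf o}$.

**Corollary 2.** *Let $0<\epsilon\le1$. If $\delta_L\le\epsilon/(2t)$, then every policy satisfies $\sum_{|h|=t}\pi(h)\,|p(h)-\hat p(h)|\le\epsilon$.*

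**Proof:** Replace $M_{w_1},\dots,M_{w_j}$ by their approximations one at a time, in this order. By (1), an exact segment does not increase the policy-weighted $\ell_1$ norm, and an approximate segment increases it by a factor of at most $1+\delta_L$. So replacement $i$ costs at most $\delta_L(1+\delta_L)^{i-1}$. The total is at most $(1+\delta_L)^t-1\le\epsilon$. ∎

For a fixed sensor, state dimension $\kappa(Z)$ and memory length $O(\log(t/\epsilon))$ therefore suffice over any horizon $t$.

## Final Discussion

We have shown that the worst-case approximate rank of the windowed system-dynamics matrices is the Tverberg number of the sensor. The bound of Ong, Grinberg, and Pineau (2013) is thus robust to noise on $x$. With longer windows, it can also be lowered whenever $o^y$ carries information about $y$ at every $x$.

The closest quantitative work is that of Golowich, Moitra, and Rohatgi (2022). Their belief contraction theorem corresponds to $|\mathcal Y|=1$ and has an exponent of order $\gamma^4$. They also show that $\gamma^2$ is the best possible order. Theorem 2 attains that order for the rank-one approximation, and covers every $|\mathcal Y|$. Dobson, Jog, and Shiu (2026) assume that the state can be guessed from one observation with probability $\rho$. They approximate beliefs by mixtures of $O(\rho^{-1}\log(t/\epsilon))$ distributions determined by a recent suffix. Our dimension is independent of $t$ and $\epsilon$, although our window may be longer than theirs when the margin is small.

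Rank-one limits of observation matrix products appear in the ergodic theory of filters (Kochman and Reeds 2006). For a fixed irreducible quantum measurement process, Benoist, Pellegrini, and Szczepanek (2024) prove exponential convergence to "dark" subspaces. Our result is related in spirit, but its threshold and rate depend on the sensor alone, and it holds under adaptive control.

Several tools are borrowed. Determinant-type potentials for random matrix products are used by Benoist et al. (2019). Balanced matrices for $F=W$ are in the position of Lewis (1978). The extraction of disjoint functions from an isotropic embedding comes from higher-order Cheeger inequalities (Lee, Oveis Gharan, and Trevisan 2012), and rounding by the largest Gaussian projection comes from Louis et al. (2012). Knill, Laflamme, and Viola (2000) used Tverberg partitions to hide information from a family of measurements, as we do in Lemma 5.

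Our results concern representation, and we give no learning algorithm. The reduction is in state dimension, while the number of windows grows as $(|\mathcal A||\mathcal O|)^L$. We have not optimized the factor $(6d)^9$. Finally, $\hat p$ may take negative values. It remains open whether the same exponential accuracy can be reached by a MOMDP with $\kappa(Z)$ hidden values and a short observable memory.

## References

Benoist, T.; Fraas, M.; Pautrat, Y.; and Pellegrini, C. 2019. Invariant measure for quantum trajectories. *Probability Theory and Related Fields* 174.

Benoist, T.; Pellegrini, C.; and Szczepanek, A. 2024. Dark subspaces and invariant measures of quantum trajectories. arXiv:2409.18655.

Dobson, O.; Jog, V.; and Shiu, C. H. M. 2026. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778.

Even-Dar, E.; Kakade, S.; and Mansour, Y. 2007. The value of observation for monitoring dynamic systems. In *IJCAI*.

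Golowich, N.; Moitra, A.; and Rohatgi, D. 2022. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

James, M. R.; Wolfe, B.; and Singh, S. 2005. Combining memory and landmarks with predictive state representations. In *IJCAI*.

Knill, E.; Laflamme, R.; and Viola, L. 2000. Theory of quantum error correction for general noise. *Physical Review Letters* 84.

Kochman, F., and Reeds, J. 2006. A simple proof of Kaijser's unique ergodicity result for hidden Markov α-chains. *Annals of Applied Probability* 16:1805–1815.

Lee, J. R.; Oveis Gharan, S.; and Trevisan, L. 2012. Multi-way spectral partitioning and higher-order Cheeger inequalities. In *STOC*.

Lewis, D. R. 1978. Finite dimensional subspaces of $L_p$. *Studia Mathematica* 63.

Littman, M.; Sutton, R.; and Singh, S. 2002. Predictive representations of state. In *NIPS*.

Louis, A.; Raghavendra, P.; Tetali, P.; and Vempala, S. 2012. Many sparse cuts via higher eigenvalues. In *STOC*.

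Ong, S. C. W.; Grinberg, Y.; and Pineau, J. 2013. Mixed observability predictive state representations. In *AAAI*.

Ong, S. C. W.; Png, S. W.; Hsu, D.; and Lee, W. S. 2010. Planning under uncertainty for robotic tasks with mixed observability. *International Journal of Robotics Research*.

Singh, S.; James, M.; and Rudary, M. 2004. Predictive state representations: A new theory for modeling dynamical systems. In *UAI*.

Tverberg, H. 1966. A generalization of Radon's theorem. *Journal of the London Mathematical Society* 41:123–128.
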